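# Exact bootstrap confidence intervals at a fixed level: hardness and worst-case examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Computing an exact bootstrap quantile of the sample mean is known to be #P-hard when the level is part of the input. Confidence intervals, however, use fixed levels such as 0.025. We show that any level can be converted into any fixed rational level $\beta\in(0,1)$. For large sample sizes $n$, the conversion adds an arbitrarily small fraction of new points and $O(\log^2 n/\log\log n)$ bits per value. This has three consequences. First, deciding whether the 95% percentile interval lies above zero is #P-hard. Second, the linear dependence of the algorithms of Bertsimas and Sturt on the largest data value and on $1/\epsilon$ has the best possible exponent, unless exhaustive search for CNF satisfiability with unbounded clause width and subexponentially many clauses can be sped up exponentially. Third, and unconditionally, for every $\delta>0$ and all large $n$ there are data on which the randomized bootstrap needs $n^{(2-\delta)n}$ resamples to find the sign of an endpoint reliably. This is nearly the square of the number of all bootstrap samples, and the exponent 2 is optimal whenever $\beta n^n$ is not an integer. The error in these examples is small relative to the data. We prove that, for positive data and large $n$, a fixed relative error can be met with a number of resamples independent of $n$.

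*Index terms*— Bootstrap method, computational complexity, counting problems, Monte Carlo simulation, lower bounds.

## 1 Introduction

Given data $\mathbf z=(z_1,\dots,z_n)$, let $S$ be the sum of $n$ independent uniform draws from the $n$ data points. The exact bootstrap distribution of the mean and its quantiles are

$$G_{\mathbf z}(\alpha):=\mathbb P(S\le n\alpha),\qquad H_{\mathbf z}(\beta):=\min\{\alpha: G_{\mathbf z}(\alpha)\ge\beta\}.$$

We omit the subscript when the data are clear, and we write $z_{(n)}$ for the largest value. The 95% percentile interval is $[H(0.025),H(0.975)]$. In practice, $H(\beta)$ is estimated by $\tilde H_B(\beta)$, the $\beta$-quantile of the empirical distribution $\tilde G_B$ of $B$ simulated means [Efron, 1979].

Bertsimas and Sturt [2017] proved that computing $H(\beta)$ is #P-hard. For positive integer data, they gave an exact algorithm using $\tilde O(n^2z_{(n)})$ bit operations and a $(1+\epsilon)$-approximation using $\tilde O(n^4\epsilon^{-1}\log z_{(n)})$ bit operations. They also found 81 data points on which a million resamples often miss $H(0.025)$ by more than 30%.

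Their hardness proof performs a binary search over $\beta$, and so uses levels with about $n\log_2 n$ bits. It leaves open whether the 95% interval itself is hard, and whether their algorithms can be improved at that level. Their example raises a related question: how many resamples can be necessary at a fixed level?

These questions share an obstacle. In many counting problems, a threshold can be moved by tossing a biased coin and accepting or rejecting on one of its outcomes. The bootstrap has no such coin. All points have the same probability, and the number of draws equals the number of points, so any large auxiliary part of the data appears in almost every resample. In this paper, we overcome this obstacle and control $G$ near a fixed level to almost its full resolution $n^{-n}$.

### 1.1 Literature review

**Counting with a threshold.** The closest result is the hardness theorem of Bertsimas and Sturt [2017]. Haase and Kiefer [2016] proved that the $K$th largest subset problem is PP-complete under Turing reductions, also with the rank as part of the input. Fixing a threshold can remove hardness altogether. Counting the solutions of a 3-CNF formula is #P-hard, but comparing their fraction with a fixed rational number takes polynomial time [Akmal and Williams, 2021].

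**Lower bounds on running times.** Abraham [2026] gives lower bounds under the $k$-SUM hypothesis for multinomial tests with general separable statistics. Abboud et al. [2019] derived a lower bound for pseudopolynomial Subset Sum algorithms from the strong exponential time hypothesis. That hypothesis concerns clauses of bounded width, for which subexponential algorithms have since been announced [OpenAI, 2026, Anthropic, 2026]. We therefore reduce from formulas of unbounded width; see Cygan et al. [2016] and MIT Hardness Group et al. [2026] for hypotheses of this kind.

**The number of resamples.** Hall [1986] studied the choice of $B$ for samples from a continuous population. Our bounds concern the worst-case data set. We know of no earlier superpolynomial lower bound on $B$ at the 95% level for polynomially bounded integer data.

### 1.2 Contributions and Structure

Throughout, $\beta\in(0,1)$ is a fixed rational number. Our results are as follows.

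1. We give a polynomial-time conversion from any level to $\beta$. For large samples, it adds an arbitrarily small fraction of points and $O(\log^2n/\log\log n)$ bits per value (Theorem 2.1).

2. Computing $H(\beta)$, or only its sign, is #P-hard under Turing reductions (Theorem 3.1).

3. Suppose that the factor $z_{(n)}$ or $1/\epsilon$ in the running times above could be replaced by a smaller power, even at the cost of a larger polynomial in $n$. Then satisfiability of CNF formulas with $v$ variables and at most $2^{v^{1/4}}$ clauses, of any width, could be decided exponentially faster than $2^v$ (Theorem 3.2).

4. For all large $n$, there are data on which $n^{(2-\delta)n}$ resamples give the wrong sign of $H(\beta)$ with probability at least $0.49$ (Theorem 4.1). Conversely, $O(n^{2n})$ resamples suffice when $\beta n^n\notin\mathbb Z$. For positive data, a fixed relative error and large $n$, a constant number suffices (Theorem 4.2).

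These are asymptotic results, and the constants in the construction are very large. Section 2 presents the conversion. Section 3 applies it to computational complexity, and Section 4 applies it to the randomized algorithm. Section 5 concludes.

## 2 A change of level for bootstrap quantiles

In this section, we embed a bootstrap problem at an arbitrary level into one at level $\beta$.

The construction works in rounds. When the current level is about $e^{-d}$, the event that a set of $d$ points receives exactly one draw is likely enough to matter. On that event, the points have additive effects on the distribution function, and we arrange for each to supply about $\log n$ bits of adjustment. This is enough to steer the next level to about $n^{-d}$. After $O(\log n/\log\log n)$ rounds, almost every bit is under control.

### 2.1 Nesting one problem in another

A *state* $(N,M,\rho)$, with $1\le N,M\le n$ and $\rho\in\mathbb R$, represents $N$ draws from $M$ points at level $\rho$. For $\mathbf x\in\mathbb Z^M$, let $F_{\mathbf x,N}$ be the distribution function of the sum of $N$ draws from $\mathbf x$.

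A *move* from this state assigns nonnegative integer labels $\mathbf g=(g_1,\dots,g_\ell)$ to the first $\ell<M$ points and specifies an integer target $T$. The other points have label 0. Let $A$ be the sum of the labels of the $N$ draws. We require that $\mathbb P(A=T)>0$, and that for some $h<N$ the event $A=T$ forces exactly $h$ draws to fall among the first $\ell$ points. The move *uses* $\ell$ points and $h$ draws, and it leads to the state

$$(N-h,\;M-\ell,\;\rho'),\qquad \rho':=\frac{\rho-\mathbb P(A<T)}{\mathbb P(A=T)}.\tag{1}$$

The next lemma uses the usual knapsack device of placing different conditions in different digits.

**Lemma 2.1.** *Consider a move as above.*

*(a) Let $\mathbf x\in\{0,\dots,U\}^{M-\ell}$, let $K>nU$ be an integer, and let $\mathbf z=(K\mathbf g,\mathbf x)$. For every integer $s$ with $-1\le s<K$,*

$$F_{\mathbf z,N}(KT+s)-\rho=\mathbb P(A=T)\,\bigl(F_{\mathbf x,N-h}(s)-\rho'\bigr).\tag{2}$$

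*(b) Any $r$ consecutive moves with labels at most $\Gamma$, where $\Gamma\ge1$, can be combined into one move with the same final state and labels at most $(2n\Gamma)^r$.*

*Proof.* The sum of the draws from $\mathbf z$ is $KA+R$, where $0\le R<K$ is the contribution of $\mathbf x$. It is at most $KT+s$ exactly when $A<T$, or when $A=T$ and $R\le s$. Condition on the positions and identities of the draws among the first $\ell$ points. If $A=T$, the remaining $N-h$ draws are independent and uniform on $\mathbf x$. Hence

$$F_{\mathbf z,N}(KT+s)=\mathbb P(A<T)+\mathbb P(A=T)F_{\mathbf x,N-h}(s),$$

and (2) follows from (1).

For (b), let the second move have labels $\mathbf g'$ and target $T'$, and put $K=n\max_i g_i'+1$. Then $0\le T'<K$. Take the labels $(K\mathbf g,\mathbf g')$ and the target $KT+T'$. This target is met exactly when both targets are met, so the numbers of draws used add up. Applying (2) to $\mathbf x=(\mathbf g',\mathbf 0)$ with $s=T'-1$ and $s=T'$ shows that the final level is the same. Induction gives the claim for $r$ moves. □

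### 2.2 Leaving the fixed level

We first move from $\beta$ to a small constant level.

**Lemma 2.2.** *Let $I\subset(0,1)$ be a nonempty open interval. There is a sequence of at most two moves, independent of $n$ and with labels equal to 1, that leads from $(n,n,\beta)$ to a level in $I$ for all large $n$.*

*Proof.* Suppose first that $\beta\ne1/2$. Let $Z_\ell$ be Poisson with mean $\ell$. Let $\Psi_\ell$ be the distribution function of $Z_\ell$ plus an independent uniform variable on $[0,1)$, and define $t_\ell$ by $\Psi_\ell(t_\ell)=\beta$.

Give $\ell$ points the label 1, and take $T=h=\lfloor t_\ell\rfloor$. As $n\to\infty$, the variable $A$ converges in distribution to $Z_\ell$. The new level therefore converges to the fractional part of $t_\ell$. It suffices to show that these fractional parts are dense.

Let $\xi\neq0$ be the standard normal $\beta$-quantile, and let $\varphi$ be the standard normal density. The central limit theorem gives $t_\ell-\ell=(\xi+o(1))\sqrt\ell$. By Stirling's formula, the slopes of the piecewise linear functions $\sqrt\ell\,\Psi_\ell$ are uniformly bounded, and they converge to $\varphi(\xi)$ within any bounded distance of $t_\ell$. For fixed real $y$, dominated convergence gives

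$$\sqrt\ell\,\bigl(\Psi_{\ell+1}(t_\ell+y)-\beta\bigr)=\mathbb E\Bigl[\sqrt\ell\,\bigl(\Psi_\ell(t_\ell+y-Z_1)-\Psi_\ell(t_\ell)\bigr)\Bigr]\longrightarrow\varphi(\xi)(y-1).$$

Taking $y$ on either side of 1 shows that $t_{\ell+1}-t_\ell\to1$. Thus $t_\ell-\ell$ tends to $+\infty$ or $-\infty$ with increments tending to zero, and its fractional parts are dense.

If $\beta=1/2$, first make the move with one point and $T=h=1$. The new level converges to $e/2-1\in(0,1/2)$. Choose the second move as above for this limiting level; that argument did not use rationality. The claim follows from the continuity of (1). □

### 2.3 Tuning the level

Fix an integer $q\ge20$, and put

$$k:=300q^2,\qquad \mu:=\lceil n^{1/q}\rceil.$$

Call a state *regular* if $N,M\ge(1-1/q)n$. In this subsection, $n$ is sufficiently large in terms of $q$.

Fix a regular state and an integer $1\le d\le n/(4q)$. Set aside $d$ points, and choose $k$ disjoint groups of $\mu$ points among the others. Make $N-1$ uniform draws from the $M-d$ points not set aside, and let $Y_j$ count the draws in group $j$. Define

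$$J:=\sum_{j=1}^kY_j,\qquad V:=\sum_{j=1}^k(n^k+n^{j-1})Y_j.\tag{3}$$

The base-$n$ digits of $V$ are $Y_1,\dots,Y_k,J$, with $J$ the most significant. Thus $V$ determines $\mathbf Y=(Y_1,\dots,Y_k)$, and a larger $J$ gives a larger $V$. We show that the tail of $V$ decreases in very small relative steps until it is close to $n^{-n}$.

**Lemma 2.3.** *Let $\eta:=n^{-140q}$ and $\zeta:=n^{-(1-2/q)n}$. For every integer $c$,*

$$\mathbb P(V=c)\le\max\{\eta\,\mathbb P(V>c),\ \zeta\}.\tag{4}$$

*Moreover, some vector $\mathbf y^\circ$ with coordinate sum at most $3k\mu$ satisfies $\mathbb P(\mathbf Y=\mathbf y^\circ)\ge n^{-k}$.*

*Proof.* The variable $J$ is binomial with parameters $N-1$ and $p=k\mu/(M-d)$. Its mean lies in $[0.9k\mu,1.1k\mu]$. We may assume that $c$ is a possible value of $V$. Let $j$ be the corresponding value of $J$.

- If $j<\mu$, the Chernoff bound gives $\mathbb P(V=c)\le\mathbb P(J<\mu)\le e^{-\Omega(\mu)}$. Also $\mathbb P(V>c)\ge\mathbb P(J\ge\mu)\ge1/2$, so (4) holds.

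- If $\mu\le j<N-1$, then
$$\mathbb P(V>c)\ge\mathbb P(J=j+1)\ge\frac pn\,\mathbb P(J=j)\ge n^{-2}\,\mathbb P(J=j).$$
Given $J=j$, the vector $\mathbf Y$ is multinomial with $k$ equally likely cells. By Stirling's formula, each of its values has probability at most $C_kj^{-(k-1)/2}$, where $C_k$ depends only on $k$. Therefore
$$\mathbb P(V=c)\le C_k\,n^{2-(k-1)/(2q)}\,\mathbb P(V>c)\le\eta\,\mathbb P(V>c).$$

- If $j=N-1$, then
$$\mathbb P(V=c)\le p^{N-1}\le\bigl(3k\,n^{-(1-1/q)}\bigr)^{(1-1/q)n-1}\le\zeta,$$
because $(1-1/q)^2>1-2/q$.

Finally, Markov's inequality gives $\mathbb P(J\le3k\mu)\ge1/2$. This event contains at most $(3k\mu+1)^k\le n^k/2$ values of $\mathbf Y$, and we take $\mathbf y^\circ$ to be the most likely one. □

The following lemma is the main step.

**Lemma 2.4.** *Let $(N,M,\rho)$ be a regular state with rational $\rho\in[2^{-b-1},2^{-b}]$, where $b$ is an integer and $k\le b\le n/(4q)$. There are integers $\ell\le b+k\mu$ and $h\le1+3k\mu$ with the following property. For every rational $\sigma\in[0,1]$, some move uses $\ell$ points and $h$ draws, has labels at most $n^{k+3}$, and leads to a level $\rho'$ with*

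$$0\le\sigma-\rho'\le\max\{n^{-5qb},\ n^{-(1-3/q)n}\}.\tag{5}$$

*The integers $\ell,h$ and the move can be computed in time polynomial in $n$ and the bit lengths of $\rho$ and $\sigma$.*

*Proof.* **Step 1: the number of adjustable points.** Given a set of $d$ points, the probability that a specified one is drawn once and the others are not drawn is

$$w_d:=\frac NM\Bigl(1-\frac dM\Bigr)^{N-1}.$$

Regularity and $q\ge20$ imply that $w_0\ge0.95$ and $w_d\le1.1e^{-0.9d}$. For $d<b$, they also imply

$$\frac{w_d}{w_{d+1}}\le\exp\Bigl(\frac{N-1}{M-d-1}\Bigr)\le3.$$

Since $b\ge k$, we obtain

$$w_{\lceil b/2\rceil}\ge0.95\cdot3^{-b/2-1}\ge2\rho,\qquad bw_b<2^{-b}\le2\rho.$$

Let $d$ be the largest integer in $[1,b]$ with $dw_d\ge2\rho$, and write $w=w_d$. Then $b/2\le d<b$. By maximality, $2\rho>(d+1)w_{d+1}\ge dw/3$. Hence

$$d/6<\rho/w\le d/2.\tag{6}$$

**Step 2: the labels.** Call the first $d$ points *adjustable*, and form the $k$ groups of (3) from the next $k\mu$ points. Let $c_1$ be the value of $V$ at $\mathbf y^\circ$, and put

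$$L:=n^{k+2},\qquad T:=5L,\qquad \tau(c):=\mathbb P(V\ge c),\qquad \pi:=\mathbb P(V=c_1)\ge n^{-k}.$$

Note that $\tau(0)=1$ and $\tau(L)=0$. For integers $c_2,\dots,c_d\in[0,L]$, chosen in Step 3, assign the following labels:

- $T-2c_1$ to adjustable point 1;
- $T-2c_i+1$ to adjustable point $i\ge2$;
- $2(n^k+n^{j-1})$ to every point of group $j$.

If no adjustable point is drawn, then $A\le4n^{k+1}<T$. If the adjustable points receive at least two draws, then $A\ge6L>T$.

Suppose that they receive exactly one draw, which falls on point $i$. The other draws then contribute $2V$, with $V$ distributed as in (3). In this case $A<T$ exactly when $V<c_i$. By parity, $A=T$ exactly when $i=1$ and $V=c_1$.

We therefore have a move with $\ell=d+k\mu$ and $h=1+\sum_jy_j^\circ$. Neither number depends on $c_2,\dots,c_d$ or on $\sigma$.

The probability of drawing no adjustable point is $\lambda w$, where $\lambda=(M-d)/N\in(0,2)$. Thus

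$$\mathbb P(A=T)=w\pi,\qquad \mathbb P(A<T)=w\Bigl(\lambda+d-\sum_{i=1}^d\tau(c_i)\Bigr).$$

Substituting in (1) gives

$$\pi(\sigma-\rho')=u_1-\sum_{i=2}^d\tau(c_i),\qquad u_1:=d+\lambda-\frac\rho w-\tau(c_1)+\sigma\pi.\tag{7}$$

By (6) and $0\le\sigma\pi\le\tau(c_1)\le1$, we have $0\le u_1\le5d/6+2$.

**Step 3: a greedy choice.** For $i=2,\dots,d$, let $c_i$ be the least nonnegative integer with $\tau(c_i)\le u_{i-1}$, and put $u_i=u_{i-1}-\tau(c_i)\ge0$.

If $u_{i-1}\ge1$, this subtracts 1. If $u_{i-1}<1$, then $c_i\ge1$ and $u_{i-1}<\tau(c_i-1)$. In that case, Lemma 2.3 gives

$$u_i<\mathbb P(V=c_i-1)\le\max\{\eta\,\tau(c_i),\zeta\}\le\max\{\eta\,u_{i-1},\zeta\}.$$

The number of steps of the second kind is $d-1-\lfloor u_1\rfloor\ge d/6-3\ge b/14$. Hence $u_d\le\max\{n^{-10qb},\zeta\}$. By (7), $\sigma-\rho'=u_d/\pi$. Since $\pi\ge n^{-k}$ and $k\le b$, this proves (5).

The vector $\mathbf Y$ has at most $n^k$ values, and $k$ is a constant. Its distribution can be tabulated exactly in polynomial time, so all three steps take polynomial time. □

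### 2.4 The construction and its bit complexity

**Theorem 2.1.** *Fix a rational $\beta\in(0,1)$ and $\delta\in(0,1)$. Let $n$ be sufficiently large, let $1\le m\le(1-\delta)n$, and let $\gamma\in(0,1]$ be rational. Put $\bar\gamma:=\lceil\gamma m^m\rceil/m^m$. In time polynomial in $n$ and the bit length of $\gamma$, one can compute a move from $(n,n,\beta)$ to a state $(m,m,\gamma')$ with*

$$\bar\gamma-m^{-m}<\gamma'\le\bar\gamma.\tag{8}$$

*Its labels $\mathbf g$ and its target $T$ are at most $n^{O(\log n/\log\log n)}$. For every $\mathbf x\in\{0,\dots,U\}^m$ and every integer $K>nU$, the $n$ data points $\mathbf z=(K\mathbf g,\mathbf x)$ satisfy*

$$nH_{\mathbf z}(\beta)=KT+mH_{\mathbf x}(\gamma).\tag{9}$$

*Proof.* Take $q=\max\{20,\lceil5/\delta\rceil\}$, so that $m\le(1-5/q)n$. Define

$$b^*:=\lfloor n/(4q)\rfloor,\qquad b_0:=k,\qquad b_{i+1}:=\min\{b^*,\ b_i\lfloor\log_2n\rfloor\}.$$

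Let $r$ be the first index with $b_r=b^*$. Then $r=O(\log n/\log\log n)$.

By Lemma 2.2, we reach a level in $[2^{-b_0-1},2^{-b_0}]$ using $O(1)$ points and draws. For $i=0,\dots,r-1$, apply Lemma 2.4 with $b=b_i$ and $\sigma=2^{-b_{i+1}}$. The error in (5) is at most $2^{-b_{i+1}-1}$, so the new level lies in $[2^{-b_{i+1}-1},2^{-b_{i+1}}]$.

We will apply Lemma 2.4 once more, with $b=b^*$. Including that move, the number of points used is at most

$$\sum_{i=0}^rb_i+(r+1)k\mu+O(1)\le3b^*+o(n)<n/q,$$

and the number of draws used is $o(n)$. All these states are therefore regular.

Let $N$ and $M$ be the numbers of draws and points left after this last application. They do not depend on its parameter $\sigma$, which we have yet to choose. We finish with a closing move that gives $M-m$ points the label 1 and has target $N-m$. It leaves $m$ draws and $m$ points. Let $P_<$ and $P_=$ be the probabilities that its label sum is below and equal to its target. Since $1-m/M\ge4/q$,

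$$P_==\binom Nm\Bigl(\frac mM\Bigr)^m\Bigl(1-\frac mM\Bigr)^{N-m}\ge m^m\,n^{-m}\,(4/q)^n.$$

Choose $\sigma=P_<+\bar\gamma P_=\in[0,1]$. As $5qb^*\ge n$, the error in (5) is at most $n^{-(1-3/q)n}$. The level $\gamma'$ after the closing move therefore satisfies

$$0\le\bar\gamma-\gamma'\le\frac{n^{-(1-3/q)n}}{P_=}\le m^{-m}\Bigl(\frac{q}{4n^{2/q}}\Bigr)^n<m^{-m}.$$

This proves (8).

There are at most $r+4$ moves. Lemma 2.1(b) combines them into one move with labels at most $(2n^{k+4})^{r+4}$, and its target is at most $n$ times this bound. The moves from Lemma 2.2 depend only on $\beta$ and $\delta$. All probabilities in (1) have denominator $M^N$, so each move adds $O(n\log n)$ bits to the representation of the level. The total time is polynomial.

Finally, every value of $F_{\mathbf x,m}$ is a multiple of $m^{-m}$. By (8), $F_{\mathbf x,m}(s)\ge\gamma'$ holds exactly when $F_{\mathbf x,m}(s)\ge\gamma$. Applying (2) at $s=mH_{\mathbf x}(\gamma)$ and at the preceding integer gives (9). □

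## 3 Computational Complexity

In this section, we derive lower bounds for algorithms that only need to work at the level $\beta$. We use the fact that an increasing affine transformation of the data transforms $H$ in the same way. In particular, nonnegative data can be made positive by adding 1.

### 3.1 Complexity at a fixed level

Bertsimas and Sturt [2017, Theorem 2.2] proved that computing $H_{\mathbf x}(\gamma)$ from nonnegative integer data $\mathbf x$ and a rational level $\gamma$ is #P-hard under polynomial-time Turing reductions. We can now fix the level.

**Theorem 3.1.** *For every fixed rational $\beta\in(0,1)$, the following problems are #P-hard under polynomial-time Turing reductions:*

*(a) computing $H(\beta)$ for positive integer data;*

*(b) deciding whether $H(\beta)>0$ for integer data.*

*Proof.* Given $\mathbf x$ with $m$ points and a level $\gamma$, apply Theorem 2.1 with $\delta=1/2$ and the least admissible $n\ge2m$. Equation (9) recovers $H_{\mathbf x}(\gamma)$ from $H_{\mathbf z}(\beta)$, which proves (a).

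For an integer $t$, the inequality $nH_{\mathbf z}(\beta)>t$ holds exactly when the data $(nz_i-t)_{i\le n}$ have a positive $\beta$-quantile. A binary search over $t$ reduces (a) to (b). □

In particular, it is #P-hard to decide whether the 95% percentile interval lies above zero. A multiplicative approximation preserves signs. Hence the approximation scheme for positive data cannot be extended to signed data, even at this one level, unless every function in #P is computable in polynomial time.

### 3.2 Dependence on the range and the accuracy

The next reduction depends on the small number of bits added in Theorem 2.1. Its other ingredients are familiar: the width reduction of Schuler [2005], summation over roots of unity, and estimation of a maximum by a high moment, as in Barvinok [2002].

**Theorem 3.2.** *Fix a rational $\beta\in(0,1)$ and $\theta\in(0,1)$. Suppose that, for positive integer data, either*

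*(a) $H(\beta)$ can be computed in time $n^{O(1)}z_{(n)}^{1-\theta}$, or*

*(b) given $\epsilon\in(0,1)$, $H(\beta)$ can be approximated within a factor $1+\epsilon$ in time $(n+\log z_{(n)})^{O(1)}\epsilon^{-(1-\theta)}$.*

*Then satisfiability of CNF formulas with $v$ variables and at most $2^{v^{1/4}}$ clauses, of arbitrary width, can be decided in time $2^{(1-\theta)v+o(v)}$.*

*Proof.* In case (b), take $\epsilon=1/(3nz_{(n)})$ and round to the nearest multiple of $1/n$. This gives $H(\beta)$ exactly. In both cases, we thus have an exact algorithm with running time $(n+\log z_{(n)})^{O(1)}z_{(n)}^{1-\theta}$.

Put $W=\lfloor v^{1/3}\rfloor$ and $s=\lceil v^{1/8}\rceil$. We first treat a formula with $v'\le v$ variables and $1\le c\le2^{v^{1/4}}$ clauses of width at most $W$. We decide it in time $2^{(1-\theta)v'+o(v)}$, uniformly in $v'$.

**Step 1: a sparse trigonometric polynomial.** Split the variables into $\lceil v'/s\rceil$ blocks of size at most $s$. Give each block its own odd prime in $[2^s,2^{s+1}]$; there are enough such primes for large $v$. Their product $Q$ is at most $2^{v'+O(v^{7/8})}$.

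A residue $u\in\mathbb Z_Q$ defines an assignment: each block reads the low-order bits of $u$ modulo its prime. By the Chinese remainder theorem, every assignment occurs. Let $f(u)$ be 1 plus the number of clauses that this assignment satisfies.

Whether a given clause is satisfied depends only on $u$ modulo a divisor $Q'\le2^{(s+1)W}$ of $Q$. Its indicator thus has Fourier support in the subgroup of order $Q'$. Let $\Omega$ be the union of these subgroups. Then

$$f(u)=\sum_{a\in\Omega}\hat f(a)\,e^{2\pi\mathrm i au/Q},\qquad |\Omega|\le 2^{O(v^{11/24})},\qquad|\hat f(a)|\le c+1.$$

Put $R=16cv|\Omega|$. Compute Gaussian integers $\lambda_a$ with $|\lambda_a-R\hat f(a)|\le2$ and $\lambda_{-a}=\overline{\lambda_a}$. Direct numerical summation, clause by clause, does this in time $2^{o(v)}$. The function

$$\tilde f(u):=\sum_{a\in\Omega}\lambda_a\,e^{2\pi\mathrm iau/Q}$$

is real and satisfies $|\tilde f-Rf|\le R/8$. In particular, it is positive.

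**Step 2: the data.** Write each $\lambda_a$ as a sum of $|\operatorname{Re}\lambda_a|+|\operatorname{Im}\lambda_a|$ powers of $\mathrm i$. For each summand $\mathrm i^{j}$ of $\lambda_a$, create a data point in $[0,4Q)$ that is congruent to $a$ modulo $Q$ and to $j$ modulo 4. Call these points $x_1,\dots,x_m$. Then

$$\tilde f(u)=\sum_{l=1}^m\mathrm i^{x_l}e^{2\pi\mathrm ix_lu/Q},\qquad 14cv\le m\le2^{O(v^{11/24})},$$

where the lower bound follows from $m\ge\tilde f(0)\ge7R/8$.

Let $S$ be the bootstrap sum of $\mathbf x$. Expanding the $m$-th power and summing over $u$ gives

$$\sum_{u\in\mathbb Z_Q}\tilde f(u)^m=Q\,m^m\sum_{j=0}^{4m}\mathrm i^{jQ}\,\mathbb P(S=jQ).\tag{10}$$

If the formula is satisfiable, the left side is at least $R^m(c+7/8)^m$. Otherwise it is at most $QR^m(c+1/8)^m$. These cases are separated for large $v$, because

$$\Bigl(\frac{c+7/8}{c+1/8}\Bigr)^m\ge\Bigl(1+\frac1{2c}\Bigr)^{14cv}\ge2^{7v}>Q.$$

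**Step 3: evaluation at the fixed level.** The right side of (10) is determined by $O(m)$ values of $G_{\mathbf x}$. Each value $G_{\mathbf x}(\alpha)$ is the largest multiple $\gamma\in(0,1]$ of $m^{-m}$ with $H_{\mathbf x}(\gamma)\le\alpha$, or is 0 if there is none. Binary search finds it from $O(m\log m)$ quantiles.

By Theorem 2.1 with $n=2m$, each quantile requires one call at level $\beta$, on data whose largest value is at most

$$Q\cdot2^{O(\log^2n)}\le2^{v'+O(v^{11/12})}.$$

The number of calls and all other work are bounded by $2^{o(v)}$. This gives the claimed time for width $W$.

**Step 4: arbitrary width.** Start with $v$ variables and $c\le 2^{v^{1/4}}$ clauses, with tautologies and repeated literals removed. While some clause has more than $W$ literals, branch. In the first branch, replace the clause by its first $W$ literals. In the second, set those literals to false. The formula is satisfiable exactly when one of the two branches is.

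A path takes the first branch at most $c$ times. Hence at most $(c+1)^j$ leaves are reached by taking the second branch $j$ times, and each has at most $v-jW$ variables. The total time is

$$\sum_{j\ge0}(c+1)^j\,2^{(1-\theta)(v-jW)+o(v)}=2^{(1-\theta)v+o(v)},$$

since $(c+1)2^{-(1-\theta)W}\le1/2$ for large $v$. □

To our knowledge, no algorithm with this running time is known, even for polynomially many clauses of unbounded width.

## 4 Accuracy of the randomized algorithm

In this section, we bound the number of resamples needed in the worst case. No complexity assumption is used. The upper bounds rely on the Dvoretzky–Kiefer–Wolfowitz inequality in the form of Massart [1990]:

$$\mathbb P\Bigl(\sup_\alpha|\tilde G_B(\alpha)-G(\alpha)|>\kappa\Bigr)\le2e^{-2B\kappa^2}.\tag{11}$$

### 4.1 Finding the sign of an endpoint

**Theorem 4.1.** *Fix a rational $\beta\in(0,1)$, $\delta\in(0,1)$, and an integer $r\ge1$. There is a constant $B_0=B_0(\beta)$ such that, for all sufficiently large $n$, some data set of $n$ integers satisfies*

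$$H(\beta)=1\qquad\text{and}\qquad\mathbb P\bigl(\tilde H_B(\beta)\le-1\bigr)\ge0.49\quad\text{for all }B_0\le B\le B_1.$$

*This holds with either of the following choices:*

*(a) $B_1=n^{(2-\delta)n}$, with data values of $O(\log^2n/\log\log n)$ bits;*

*(b) $B_1=2^{(\log_2n)^r}$, with data of absolute value at most $n^{O(r)}$.*

*Proof.* In each case, we find a move from $(n,n,\beta)$ to a level $\rho>0$ such that $\rho\sqrt{B_1}\to0$.

For (a), apply Theorem 2.1 with $\delta/4$ in place of $\delta$, with $m=\lfloor(1-\delta/4)n\rfloor$, and with $\gamma=m^{-m}$. The final level satisfies $0<\rho\le m^{-m}\le n^{-(1-\delta/3)n}$.

For (b), run the construction in the proof of Theorem 2.1 with $q=20$, and stop after $r$ applications of Lemma 2.4. The combined labels are at most $n^{O(r)}$, and

$$0<\rho\le2^{-k\lfloor\log_2n\rfloor^r}\le2^{-(\log_2n)^r}.$$

Let $\mathbf g$ and $T$ be the labels and target of the move. Let $S$ be the bootstrap sum of $\mathbf z=(\mathbf g,\mathbf 0)$, and put $p=\mathbb P(S\le T-1)$. By (1),

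$$0<\beta-p\le\rho,\qquad \mathbb P(S\le T)\ge\beta.$$

Replace each $z_i$ by $2nz_i-2T+1$. The bootstrap mean becomes $2(S-T)+1$, so $H(\beta)=1$. Moreover,

$$\mathbb P\bigl(\tilde H_B(\beta)\le-1\bigr)=\mathbb P\bigl(\operatorname{Bin}(B,p)\ge\beta B\bigr).$$

By the central limit theorem, we can choose $B_0$ so that $\mathbb P(\operatorname{Bin}(B,\beta)\ge\beta B)\ge0.495$ for all $B\ge B_0$.

The Kullback–Leibler divergence of $\operatorname{Bin}(B,p)$ from $\operatorname{Bin}(B,\beta)$ is at most $B(\beta-p)^2/(\beta(1-\beta))$. By Pinsker's inequality, their total variation distance for $B\le B_1$ is at most

$$\rho\sqrt{\frac{B_1}{2\beta(1-\beta)}},$$

which is below $0.005$ for large $n$. □

The data in (b) are polynomially bounded, so after a shift the exact algorithm of Bertsimas and Sturt handles them in polynomial time. For $r\ge2$, simulation needs superpolynomially many resamples on the same data.

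In (a), the function $G$ comes within $n^{-(1-\delta/3)n}$ of $\beta$. Certifying the quantile from a rounded value of $G$ can therefore require almost all of the $n\log_2n$ bits that the exact algorithm keeps for each coefficient. The next proposition shows that the exponent in (a) is optimal.

**Proposition 4.1.** *Let $\beta$ have denominator $D$, and suppose that $\beta n^n\notin\mathbb Z$. For every data set of size $n$ and every $B\ge12D^2n^{2n}$, we have $\tilde H_B(\beta)=H(\beta)$ with probability at least $0.99$.*

*Proof.* Every value of $G$ is a multiple of $n^{-n}$, so it differs from $\beta$ by at least $1/(Dn^n)$. Apply (11) with $\kappa=1/(2Dn^n)$. □

For $\beta=0.025$, the condition holds whenever $n$ is not a multiple of 10.

### 4.2 Fixed relative error

The example of Bertsimas and Sturt has a relative error above 30%, whereas the errors in Theorem 4.1 are small compared with the data. We now show that examples with a fixed relative error cannot become arbitrarily difficult as $n$ grows. The reason is the irrationality of the powers of $e$.

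**Theorem 4.2.** *For every rational $\beta\in(0,1)$ and $\epsilon>0$, there are $\kappa>0$ and $n_0$ such that, for all positive real data of size $n\ge n_0$ and all $B$,*

$$\mathbb P\Bigl(\frac{H(\beta)}{1+\epsilon}\le\tilde H_B(\beta)\le(1+\epsilon)H(\beta)\Bigr)\ge1-2e^{-2B\kappa^2}.$$

*Proof.* Write $H=H(\beta)$ and $\omega=\sqrt{1+\epsilon}$. By (11), it suffices to find $\kappa$ and $n_0$ such that $G(H/\omega^2)<\beta-\kappa$ and $G(\omega^2H)>\beta+\kappa$ for all data of size $n\ge n_0$.

Suppose that none exist. Then, along a sequence of data sets with $n\to\infty$, either both $G(H/\omega^2)$ and $G(H/\omega)$ tend to $\beta$, or both $G(H)$ and $G(\omega H)$ do. After rescaling the data, the bootstrap sums satisfy

$$\mathbb P(S\le1)\to\beta,\qquad\mathbb P(S\le\omega)\to\beta.\tag{12}$$

Replace each $z_i$ by $\min\{z_i,2\omega\}$, which changes neither event. Put $s_n=\mathbb ES=\sum_iz_i$. Then $\operatorname{Var}S\le\sum_iz_i^2\le2\omega s_n$, so Chebyshev's inequality and (12) show that $s_n$ is bounded.

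Sort the data in decreasing order. Pass to a subsequence along which $s_n\to s$ and $z_i\to a_i$ for every $i$. For fixed $j$, the numbers of draws of the first $j$ points converge to independent Poisson variables $X_1,\dots,X_j$ with mean 1. The contribution of the other points has mean $s_n-\sum_{i\le j}z_i$ and variance at most $z_{j+1}s_n\le s_n^2/j$. Letting $j\to\infty$, we see that $S$ converges in distribution to

$$S_\infty=\Bigl(s-\sum_ia_i\Bigr)+\sum_ia_iX_i,\qquad\text{where }\sum_ia_i\le s.$$

By (12), $\mathbb P(1<S_\infty<\omega)=0$ and $\mathbb P(S_\infty\le1)=\beta$.

Suppose that $0<a_i<\omega-1$ for some $i$. Since $\beta>0$, there is an integer $j\ge1$ with $\mathbb P(1<S_\infty+ja_i<\omega)>0$. The law of $X_i+j$ is absolutely continuous with respect to that of $X_i$. Hence $\mathbb P(1<S_\infty<\omega)>0$, a contradiction.

Every nonzero $a_i$ is therefore at least $\omega-1$, so the number $r$ of nonzero terms is finite. If $r=0$, then $S_\infty$ is constant and $\beta\in\{0,1\}$, which is excluded. If $r\ge1$, then $\beta$ is a nonempty finite sum of terms $e^{-r}/(y_1!\cdots y_r!)$. It is then irrational, which is again a contradiction. □

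## 5 Conclusion

We showed that every fixed rational level is as hard as the general bootstrap quantile problem, up to a small fraction of additional points and polylogarithmically many additional bits. This gives #P-hardness of the usual percentile intervals. It also gives conditional optimality of the linear dependence on the range and on $1/\epsilon$, and an unconditional worst case of $n^{(2-o(1))n}$ resamples when $\beta n^n\notin\mathbb Z$.

Two questions remain. We do not know whether $O(\log n)$ additional bits suffice in Theorem 2.1. Our lower bounds also leave open the best exponent of $n$ in an exact pseudopolynomial algorithm.

## References

A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. In *Proceedings of SODA*, 2019.

L. Abraham. Fast exact p-values for tests on counts. arXiv:2612.32871, 2026.

S. Akmal and R. Williams. MAJORITY-3SAT (and related problems) in polynomial time. In *Proceedings of FOCS*, 2021.

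Anthropic (Claude). A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, October 2026.

A. Barvinok. Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. *Foundations of Computational Mathematics*, 2:393–412, 2002.

D. Bertsimas and B. Sturt. Computation of exact bootstrap confidence intervals: complexity and deterministic algorithms. Preprint, August 2017. Published in *Operations Research*, 68(3):949–964, 2020. Our references are to the preprint.

M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh, and M. Wahlström. On problems as hard as CNF-SAT. *ACM Transactions on Algorithms*, 12(3), 2016.

B. Efron. Bootstrap methods: another look at the jackknife. *The Annals of Statistics*, 7(1):1–26, 1979.

C. Haase and S. Kiefer. The complexity of the $K$th largest subset problem and related problems. *Information Processing Letters*, 116(2):111–115, 2016.

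P. Hall. On the number of bootstrap simulations required to construct a confidence interval. *The Annals of Statistics*, 14(4):1453–1462, 1986.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability*, 18(3):1269–1283, 1990.

MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

OpenAI. The Exponential Time Hypothesis is false. Preprint, October 2026.

R. Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. *Journal of Algorithms*, 54(1):40–44, 2005.
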